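# Exact Solution of the Linear Salvo Interception Game with Identical Missiles and Time-Varying Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the linearized planar pursuit–evasion game between one target and any number $N$ of identical missiles with a common arrival time. Both sides have arbitrary-order linear dynamics and arbitrary hard time-varying acceleration command bounds. The missiles observe the target's state, and the cost is the smallest miss distance. The game arises in ground-to-air engagements, where thinning air can leave every missile less maneuverable than the target. The capture zone is shown to be described exactly by $(N+1)(N+2)/2$ inequalities, whose constants follow from a scalar recursion. This gives the value at every initial state and an explicit optimal cooperative guidance law. For a positive allowed miss, the same constants give the exact minimax hit probability against a target that cannot observe the missiles. In particular, the optimal hit probability of one missile, when nonzero, is the reciprocal of the smallest salvo size that guarantees a hit from the same initial state. For missiles with different bounds, deciding capture in the reduced game is shown to be NP-hard.

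## I. Introduction

Loss of maneuverability with altitude is a basic limitation of ground-to-air interception. A missile that is more agile than its target at launch may be less agile at the end of the engagement.

Nahum and Shaferman [1] derived linear-quadratic guidance laws for one missile under hard time-varying bounds. Their laws anticipate saturation by maneuvering early. They require the target's future acceleration, as does the later constant-bound terminal-angle law in [2]. This requirement matters: the bound simulated in [1] falls below the target's $5g$ maneuver at an altitude of about 17.7 km, and that target starts at 45 km.

Differential games remove the need for a known maneuver. The one-on-one game with bounded controls was solved by Gutman [3] and Shinar [4], and by Shima and Shinar [5] for time-varying bounds. If the target is more maneuverable in the final phase, the guaranteed miss is positive, however large the missile's earlier advantage. Two remedies have been studied: launching several missiles and randomizing the guidance law.

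Le Ménec [6] and Hayoun and Shima [7] studied the two-on-one game analytically, with closed-form results for pursuers stronger than the evader. Ganebny et al. [8] computed level sets of the two-on-one value numerically, including for weak pursuers, and Kumkov et al. [9] proposed a quasi-optimal control for two weak pursuers. Hayoun and Shima [10] showed that adding pursuers does not relax the maneuverability requirement for zero miss. That result does not determine the miss a team can guarantee.

For larger teams, a common approach is to cover the target's reachable set by those of the pursuers. Covering underlies value formulas for fixed-duration games with restricted initial positions [11], as well as cooperative guidance designs [12]. Randomized guidance against a target that cannot see the missile was developed by Forte and Shinar [13]. We are not aware of an exact solution of either the deterministic or the randomized game for an arbitrary number of weak pursuers in arbitrary initial positions.

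This paper solves both games in the linearized planar model, for identical missiles with a common arrival time. Theorem 1 gives the capture zone, the value, and an optimal guidance law. Covering turns out to be only the first of $N+1$ families of conditions. Theorem 2 gives the minimax hit probability. Neither theorem restricts how often the maneuverability advantage changes sides.

The proof partially orders the target's trajectories so that no missile can hit two comparable ones. The guidance law removes the layers of this order one at a time, as in Mirsky's theorem [14], using an infimal formula of McShane's type [15]. The randomized law uses systematic sampling [16].

Sections II and III give the model and the reduced game. Section IV contains the main results, Sec. V their evaluation, and Sec. VI closed-form examples. Section VII concludes. The appendices contain the supporting proofs and the hardness result.

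## II. Model Derivation

We use the linearized kinematics of [1] with $N$ missiles. The displacements $y_T$ of the target and $y_i$ of missile $i$ are measured normal to a common reference line and satisfy

$$
\ddot y_T=K_Ta_T,\qquad \ddot y_i=K_Ma_i,\qquad i=1,\dots,N \tag{1}
$$

where $K_T$ and $K_M$ are projection coefficients. The accelerations $a_T$ and $a_i$ are the outputs of linear systems with proper transfer functions $G_T$ and $G_M$, driven by the commands $w$ and $u_i$. The commands satisfy

$$
|u_i(t)|\le u_{\max}(t),\qquad |w(t)-w_0(t)|\le w_{\max}(t) \tag{2}
$$

where $w_0$ is a predicted target command. The functions $u_{\max}$, $w_{\max}$, and $w_0$ are known, bounded, and measurable. The known-maneuver assumption of [1] is the case $w_{\max}\equiv0$.

The missiles share $K_M$, $G_M$, $u_{\max}$, and the arrival time $t_f$. Their initial states are arbitrary. They observe the target's current state but not its future commands.

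## III. Guidance Problem Formulation and Order Reduction

Let $x_i(t)$ be the value of $y_i(t_f)$ obtained with $u_i=0$ from time $t$ onward. Let $e(t)$ be the value of $y_T(t_f)$ obtained with $w=w_0$ from time $t$ onward. The zero-effort miss of missile $i$ is $Z_i=e-x_i$. With $t_{go}=t_f-t$, terminal projection gives

$$
\dot x_i=\varphi_M(t_{go})u_i,\qquad \dot e=\varphi_T(t_{go})(w-w_0)
$$

where $\varphi_M=K_M\mathcal L^{-1}[G_M(s)/s^2]$ and $\varphi_T=K_T\mathcal L^{-1}[G_T(s)/s^2]$. Set $\rho_M=|\varphi_M|u_{\max}$ and $\rho_T=|\varphi_T|w_{\max}$. The reduced game is

$$
|\dot x_i|\le\rho_M(t),\qquad |\dot e|\le\rho_T(t),\qquad \mathcal J=\min_i|e(t_f)-x_i(t_f)| \tag{3}
$$

A *path* is an absolutely continuous function with the prescribed initial value that satisfies its bound in Eq. (3). Every path is realized by an admissible command. A *strategy* assigns $N$ missile paths to each target path causally: target paths that agree on $[0,t]$ produce missile paths that agree on $[0,t]$. The value $V$ is the infimum over strategies of the supremum of $\mathcal J$ over target paths.

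Fix an allowed miss $m\ge0$, and call $\mathcal J\le m$ a *hit*. Define

$$
A(t)=\int_t^{t_f}\rho_M\,d\xi,\qquad B(t)=\int_t^{t_f}\rho_T\,d\xi,\qquad R(t)=A(t)+m \tag{4}
$$

At time $t$, the target can still end anywhere in

$$
[L(t),H(t)]=[e(t)-B(t),\,e(t)+B(t)]
$$

Missile $i$ can still hit any prescribed point of its *reach interval* $[x_i(t)-R(t),\,x_i(t)+R(t)]$. Along any play, each of these intervals is contained in its earlier versions.

We assume $B(t)>0$ for $t<t_f$. This loses nothing. If $B$ first vanishes at $t_1<t_f$, the game can be ended at $t_1$ with $m$ replaced by $R(t_1)$. For $t_1=0$, the capture condition is simply $\min_i|Z_i(0)|\le A(0)+m$, which is the existence condition in [1].

Number the missiles so that $x_1(0)\le\dots\le x_N(0)$, and set

$$
\ell_i^0=x_i(0)-R(0),\qquad r_i^0=x_i(0)+R(0),\qquad r_0^0=-\infty,\qquad \ell_{N+1}^0=+\infty
$$

For $0\le i<j\le N+1$, define

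$$
\lambda_{ij}=\min\{\ell_j^0,H(0)\}-\max\{r_i^0,L(0)\} \tag{5}
$$

When $\lambda_{ij}>0$, the open interval between the two terms is called the *gap* $(i,j)$. Only the $j-i-1$ missiles numbered between $i$ and $j$ can possibly reach it.

## IV. Bounded Optimal Salvo Guidance Laws

### A. Target Fans and Critical Widths

For target paths $e$ and $e'$, let $t_s(e,e')$ be the last time up to which they agree. Write

$$
e\prec e'\quad\Longleftrightarrow\quad e'(t_f)-e(t_f)>2R\big(t_s(e,e')\big) \tag{6}
$$

This relation is transitive, because $R$ is nonnegative and nonincreasing and $t_s(e,e'')\ge\min\{t_s(e,e'),t_s(e',e'')\}$.

Under a given strategy, no missile hits both $e$ and $e'$ when $e\prec e'$. Indeed, its reach interval at $t_s$ is the same in both plays and is too short to contain both endpoints.

An *$n$-fan* is a sequence $e_1\prec\dots\prec e_n$. Its *width* is $e_n(t_f)-e_1(t_f)$. To find how narrow a fan can be, define

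$$
\Phi(z)=\inf\{z+2R(t):\ 0\le t\le t_f,\ \ z+2R(t)<2B(t)\} \tag{7}
$$

with $\inf\emptyset=\infty$ and $\Phi(\infty)=\infty$. A time satisfying the inequality in Eq. (7) is called *feasible* for $z$. The *critical widths* are

$$
D_1=0,\qquad D_n=\min_{1\le k<n}\Phi(D_k+D_{n-k}) \tag{8}
$$

The map $\Phi$ is nondecreasing and satisfies $\Phi(z)\ge z+2m$. By induction, $D_n$ is nondecreasing in $n$ and

$$
D_n\ge2m(n-1) \tag{9}
$$

Every finite $D_n$ is less than $2B(0)$.

**Lemma 1.**

(a) Every $n$-fan with $n\ge2$ has width greater than $D_n$.

(b) Let $e$ be a target path, and let $I\subset[L(t),H(t)]$ be a closed interval of length $|I|>D_n$. Then there is an $n$-fan whose paths agree with $e$ on $[0,t]$ and end in $I$.

The proof is in Appendix A.

### B. Optimal Controller Derivation

Set $r_0\equiv-\infty$. For $t<t_f$ and $k=1,\dots,N$ in turn, define

$$
Y_{ik}(t)=\max\{r_i(t),L(t)\}+D_{k-i},\qquad 0\le i<k \tag{10a}
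$$

$$
Y_k(t)=\min\{Y_{ik}(t):\ 0\le i<k,\ Y_{ik}(t)<H(t)\} \tag{10b}
$$

$$
r_k(t)=\min\Big\{r_k^0,\ \inf_{0\le\xi\le t}\big[Y_k(\xi)+2R(\xi)\big]\Big\} \tag{10c}
$$

where an empty minimum is $+\infty$. Equations (10a) and (10b) also define $Y_{N+1}$. These functions depend causally on the target path, and we write $r_k(e,t)$ and $Y_k(e,t)$ when the path must be shown. The guidance law is

$$
x_k(t)=r_k(t)-R(t),\qquad u_k=\frac{\dot r_k+\rho_M}{\varphi_M} \tag{11}
$$

with $u_k=0$ where $\varphi_M=0$. Missile $k$ moves in the positive direction at full rate, except as needed to keep the lower end of its reach interval at or below $Y_k$.

The next lemma identifies $Y_k$ as the lowest point at which the target can still pass on the positive side of missile $k-1$.

**Lemma 2.** For every initial state, each $r_k$, $1\le k\le N$, extends continuously to $t_f$ and satisfies

$$
0\le r_k(t)-r_k(t')\le2[R(t)-R(t')],\qquad t\le t' \tag{12}
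$$

Let $U_0$ be the set of all target paths, and let $U_k=\{e:e(t_f)>r_k(e,t_f)\}$. For $1\le k\le N+1$ and $t<t_f$,

$$
Y_k(e,t)=\inf\{e'(t_f):\ e'\in U_{k-1},\ e'=e\text{ on }[0,t]\} \tag{13}
$$

This proof is also in Appendix A.

### C. The Capture Zone and the Value

**Theorem 1.** Consider the game in Eq. (3), with $B(t)>0$ for $t<t_f$, and fix $m\ge0$.

(a) If

$$
\lambda_{ij}\le D_{j-i}\qquad\text{for all }0\le i<j\le N+1 \tag{14}
$$

then Eqs. (10) and (11) define a strategy that guarantees $\mathcal J\le m$.

(b) Otherwise, for some $\varepsilon>0$, the target can force $\mathcal J>m+\varepsilon$. Given the initial state, it needs to observe the missiles at no more than $N$ instants.

Consequently, $V$ is the smallest $m\ge0$ satisfying Eq. (14), and the law with $m=V$ is optimal.

*Proof.* (a) By Eq. (12),

$$
|x_k(t')-x_k(t)|\le R(t)-R(t')=\int_t^{t'}\rho_M\,d\xi
$$

so the law respects the bounds.

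We next check the initial conditions. Suppose $r_i(0)=r_i^0$ for all $i<k$. Equation (14) states that $\min\{\ell_k^0,H(0)\}\le Y_{ik}(0)$. Hence every $Y_{ik}(0)$ that is less than $H(0)$ is at least $\ell_k^0$, and

$$
Y_k(0)\ge\ell_k^0 \tag{15}
$$

For $k\le N$, Eq. (10c) now gives $r_k(0)=r_k^0$. By induction, every missile starts at its prescribed position.

For $k=N+1$, Eq. (15) gives $Y_{N+1}(0)=\infty$. Thus $U_N$ is empty by Eq. (13). Every target path $e$ therefore belongs to $U_{k-1}\setminus U_k$ for some $1\le k\le N$.

Since $e\in U_{k-1}$, Eqs. (13) and (10c) give $r_k(t)\le e(t_f)+2R(t)$ for $t<t_f$. Letting $t\to t_f$ and using $e\notin U_k$, we obtain

$$
e(t_f)\le r_k(t_f)\le e(t_f)+2m
$$

As $x_k(t_f)=r_k(t_f)-m$, missile $k$ hits.

(b) Suppose $\lambda_{ij}>D_n$, where $n=j-i$. Choose a closed interval of length greater than $D_n$ inside the gap $(i,j)$. Lemma 1(b) gives an $n$-fan ending in that interval.

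Say that a missile *threatens* a fan if its current reach interval contains an endpoint of the fan. The target maintains a fan that agrees with the path flown so far and has more paths than threatening missiles. This holds initially, since at most $n-1$ missiles can reach the gap.

If the current fan has at least two paths, let $\tau$ be the earliest split time of two consecutive paths, say $e_k$ and $e_{k+1}$. All its paths agree until $\tau$, and the target follows them. No new threat appears, because reach intervals shrink.

At $\tau$, divide the fan between $e_k$ and $e_{k+1}$. The two sets of endpoints are more than $2R(\tau)$ apart, so no missile threatens both parts. At least one part thus has more paths than threats, and the target keeps it.

After at most $n-1\le N$ decisions, one path and no threats remain. Following that path gives $\mathcal J>m$.

The fan relations and the initial exclusion of the other missiles are finitely many strict inequalities. They persist when $m$ is replaced by $m+\varepsilon$ for small $\varepsilon>0$, which proves (b).

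Parts (a) and (b) show that Eq. (14) holds exactly when $V\le m$. ∎

The inequalities with $j-i=1$ say that the reach intervals cover the target's interval. The others say that enough missiles are held in reserve to preserve this cover as the target maneuvers.

**Remark 1.** Instantaneous reaction is not essential. Write $\dot x_k=\rho_Mv_k$ with $|v_k|\le1$, and apply $v_k$ with a lag $\delta$, using zero on $[0,\delta]$. The endpoint changes by at most $\int_0^{t_f}|\rho_M(t+\delta)-\rho_M(t)|\,dt$, where $\rho_M$ is extended by zero. This tends to zero with $\delta$.

### D. The Hit Probability Against a Blind Target

Now suppose the target knows the initial state but cannot observe the missiles in flight. The missiles draw a strategy at random, and the target independently draws a path. The missiles maximize the hit probability, and the target minimizes it. Define

$$
\nu(\lambda)=\#\{n\ge1:\ D_n<\lambda\} \tag{16}
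$$

which is finite for $m>0$ by Eq. (9).

**Theorem 2.** Under the assumptions of Theorem 1, let $m>0$. The blind-target game has the value

$$
P=\min\Big\{1,\ \min_{\lambda_{ij}>0}\frac{j-i-1}{\nu(\lambda_{ij})}\Big\} \tag{17}
$$

Each side has an optimal randomization with finite support.

*Proof.* Let $I$ range over the closed subintervals of $[L(0),H(0)]$ of positive length. Let $\kappa(I)$ be the number of initial reach intervals that meet $I$. We first show that

$$
\min_{\lambda_{ij}>0}\frac{j-i-1}{\nu(\lambda_{ij})}=\min_I\frac{\kappa(I)}{\nu(|I|)} \tag{18}
$$

Given $I$, let $i$ be the last index with $r_i^0<\min I$, and let $j$ be the first with $\ell_j^0>\max I$. Then $\kappa(I)=j-i-1$ and $\lambda_{ij}\ge|I|$. Conversely, each gap $(i,j)$ contains an $I$ with $\nu(|I|)=\nu(\lambda_{ij})$ and $\kappa(I)\le j-i-1$. This proves Eq. (18).

The inequality $\lambda_{ij}\le D_{j-i}$ is equivalent to $\nu(\lambda_{ij})\le j-i-1$. By Theorem 1, a team can therefore guarantee a hit exactly when

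$$
\kappa(I)\ge\nu(|I|)\qquad\text{for every }I \tag{19}
$$

*Upper bound.* Take an $I$ attaining the minimum in Eq. (18), and a $\nu(|I|)$-fan ending in it. The target picks one of its paths uniformly. Under any strategy, each missile hits at most one of these paths, and at most $\kappa(I)$ missiles hit any. The hit probability is at most $P$.

*Lower bound.* If $P=0$, there is nothing to prove. Otherwise write $P=p/q$ with integers $1\le p\le q$. Replace missile $i$ by $q$ virtual copies, numbered $(i-1)q+1,\dots,iq$.

The copies whose initial reach intervals meet a given $I$ form a block of $q\kappa(I)\ge p\,\nu(|I|)$ consecutive numbers. Each residue class modulo $p$ is therefore a team satisfying Eq. (19). Let each of these $p$ teams use Theorem 1(a). Against every target path, at least $p$ copies hit.

Let $x^{(1)}(t)\le\dots\le x^{(qN)}(t)$ be the positions of all copies, sorted at each time. Sorting is causal and leaves the initial list unchanged. It preserves the rate bound because order statistics are 1-Lipschitz in the maximum norm. At $t_f$, at least $p$ consecutive sorted positions lie within $m$ of $e(t_f)$.

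Draw $\theta$ uniformly from $\{1,\dots,q\}$, and let real missile $i$ follow $x^{((i-1)q+\theta)}$. Any $p$ consecutive numbers have distinct residues modulo $q$. Hence at least $p$ values of $\theta$ give a hit, whatever the target path. ∎

### E. The Salvo Size Required for Target Interception

By Lemma 1, $D_{N+1}$ is finite exactly when an $(N+1)$-fan exists. A fan remains a fan when $m$ decreases or increases slightly. Together with Eq. (9), this shows that there is a number $m_N\ge0$ such that

$$
D_{N+1}=\infty\quad\Longleftrightarrow\quad m\ge m_N \tag{20}
$$

Let $N^*(m)=\nu(2B(0))$ be the number of finite critical widths.

**Corollary 1.** Under the assumptions of Theorem 1:

(a) The smallest value over all initial placements of $N$ missiles is $m_N$. Moreover,

$$
m_1=\max_{0\le t\le t_f}[B(t)-A(t)],\qquad m_N\le m_1/N
$$

(b) If all missiles have the same initial zero-effort miss $Z$, then

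$$
V=\max\{|Z|+B(0)-A(0),\ m_N\} \tag{21}
$$

(c) In case (b), let $m>0$. If $m<|Z|+B(0)-A(0)$, then $P=0$. Otherwise, $N^*(m)$ is the smallest salvo size that guarantees a hit, and

$$
P=\min\{1,\ N/N^*(m)\}
$$

*Proof.* (a) Since $\lambda_{0,N+1}=2B(0)$, Eq. (14) requires $D_{N+1}=\infty$, that is, $m\ge m_N$.

Conversely, let $m\ge m_N$. Use only $N^*\le N$ missiles, placed so that $\ell_j^0=L(0)+D_j$. This formula also holds for $j=N^*+1$. Then $\lambda_{0j}\le D_j$, and for $i\ge1$,

$$
\lambda_{ij}=\min\{D_j,2B(0)\}-D_i-2R(0)
$$

Put $z=D_i+D_{j-i}$. Either $2B(0)\le z+2R(0)$, or time zero is feasible for $z$ and $D_j\le z+2R(0)$. In both cases $\lambda_{ij}\le D_{j-i}$.

The formula for $m_1$ follows from $D_2=\Phi(0)$. If $D_{N+1}$ is finite, Eqs. (7)–(9) give a time with $2m(N-1)+2R(t)<2B(t)$. Hence $Nm<m_1$, which proves the bound.

(b) The inequalities with $1\le i<j\le N$ hold automatically. Those with exactly one index in $\{0,N+1\}$ hold together precisely when the common reach interval contains $[L(0),H(0)]$. This means $|Z|+B(0)\le R(0)$. The remaining inequality is $m\ge m_N$.

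(c) If that containment fails, $\lambda_{01}$ or $\lambda_{N,N+1}$ is positive, and Eq. (17) gives zero. If it holds, $(0,N+1)$ is the only gap, and Eqs. (14) and (17) give the claims. ∎

Equation (21) explains the role of time-varying bounds. If $\rho_M\le\rho_T$ throughout, then $m_1=B(0)-A(0)$. If $\rho_M\ge\rho_T$ throughout, then $m_1=0$. In both cases, a salvo from a common state does no better than one missile.

In a ground-to-air engagement, an early advantage can make the first term of Eq. (21) nonpositive while $m_1$ remains positive. The missiles can then spread out in dense air, and $N$ of them reduce the guaranteed miss by a factor of at least $N$.

## V. Algorithm Implementation

The solution requires no grid in the $N$-dimensional state space. Since $\Phi$ is nondecreasing, the minimum in Eq. (8) can be taken inside $\Phi$. Testing a given $m$ thus takes $N$ evaluations of this scalar function and $O(N^2)$ arithmetic operations.

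**Algorithm 1.** Evaluation of the game solution.

1. For a trial $m$, compute $D_2,\dots,D_{N+1}$ from Eq. (8).
2. Test Eq. (14), which holds exactly when $m\ge V$.
3. Bisect on $m$ to the required accuracy, retaining a value that passes the test.
4. Apply Eqs. (10) and (11) with that value.

The only memory needed by the law is the running minimum in Eq. (10c), one number per missile.

**Remark 2.** A delay $\Delta$ in observing the target's state is already covered, provided $e(0)$ is known. Use the horizon $t_f+\Delta$ and the target path $e(\max\{t-\Delta,0\})$. Set $\rho_M=0$ after $t_f$, and replace $\rho_T(t)$ by $\rho_T(t-\Delta)$, taken as zero for $t<\Delta$. The delayed game is then exactly of the form of Eq. (3).

**Remark 3.** The assumption of identical missiles is substantive. Appendix C shows that, with individual rate bounds, no polynomial-time capture test exists unless P = NP.

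## VI. Examples

### A. A Decreasing Maneuverability Ratio

For $0\le\mu<1$, define

$$
S_N(\mu)=\sum_{j=1}^N(1-\mu)^{-1-\lfloor\log_2j\rfloor} \tag{22}
$$

**Proposition 1.** Let $0\le t_1<t_f$ and $0\le\mu<1$.

(a) If $\rho_M\le\mu\rho_T$ on $[t_1,t_f]$, then $m_N\ge B(t_1)/S_N(\mu)$.

(b) If $\rho_M\ge\rho_T$ on $[0,t_1)$ and $\rho_M\ge\mu\rho_T$ on $[t_1,t_f]$, then $m_N\le B(t_1)/S_N(\mu)$.

The proof is in Appendix B.

Both parts apply to a two-layer model in which the missiles have the advantage before $t_1$ and $\rho_M=\mu\rho_T$ afterward. In that model,

$$
m_N=B(t_1)/S_N(\mu) \tag{23}
$$

Table 1 lists the values for $\mu=1/2$.

**Table 1.** Exact guaranteed miss in the two-layer model, $\mu=1/2$.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $m_N/m_1$ | 1 | 1/3 | 1/5 | 1/9 | 1/13 | 1/17 | 1/21 |

For zero-order dynamics on both sides, a constant $w_{\max}$, and the exponential bound of [1], the ratio $\mu(t)=\rho_M/\rho_T$ decreases exponentially. Suppose it equals one at $t_c<t_f$, and let $\mu_f$ be its limit at $t_f$. Equation (20) determines $m_N$ exactly, and Proposition 1 gives

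$$
\sup_{t_c<t<t_f}\frac{B(t)}{S_N(\mu(t))}\le m_N\le\frac{B(t_c)}{S_N(\mu_f)}
$$

### B. Comparison with Reachable-Set Covering

Let $t_f=1$, $\rho_T=1$, $\rho_M=1/2$, and $e(0)=0$. Two missiles starting at $\mp1/2$ cover the target's interval $[-1,1]$ even with $m=0$.

Here $D_2=4m$ and $D_3=12m$, each replaced by $\infty$ once it reaches 2. The remaining gaps have lengths $\lambda_{02}=\lambda_{13}=1-m$ and $\lambda_{03}=2$. Theorem 1 therefore gives $V=1/5$, although covering suggests zero miss.

Starting at $\mp1/3$ instead gives the optimal value $m_2=1/6$. Thus the placement that covers the target's interval with zero miss is not even the best placement.

## VII. Conclusions

The linearized planar game between one target and any number of identical missiles with a common arrival time was solved for arbitrary time-varying acceleration command bounds. One sequence of critical widths determines the capture zone, the value, an optimal guidance law, and the minimax hit probability against a blind target. The solution quantifies how an early maneuverability advantage, shared across a salvo, compensates for a terminal disadvantage against an unknown maneuver. The results do not address control effort, unequal arrival times, measurement noise, or nonlinear kinematics.

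## Appendix A. Critical Widths and the Controller

### A. Proof of Lemma 1

(a) We use induction on $n$, noting that a 1-fan has width $D_1=0$. Consider an $n$-fan of width $W$, and choose $k$ to minimize $\tau=t_s(e_k,e_{k+1})$. All paths agree until $\tau$, so $W\le2B(\tau)$.

Applying the induction hypothesis to the two parts of the fan, and Eq. (6) between them, gives

$$
D_k+D_{n-k}+2R(\tau)<W\le2B(\tau)
$$

Thus $\tau$ is feasible for $D_k+D_{n-k}$, and $W>\Phi(D_k+D_{n-k})\ge D_n$.

(b) We use induction on $n$, for all $e$, $t$, and $I$ simultaneously. For $n=1$, every point of $I$ is reachable.

For $n\ge2$, Eqs. (7) and (8) provide $k$ and $\tau$ such that, with $z=D_k+D_{n-k}$,

$$
z+2R(\tau)<\min\{2B(\tau),|I|\} \tag{A1}
$$

We may assume $\tau\ge t$. Indeed, if $\tau<t$, then $R(t)\le R(\tau)$ and $|I|\le2B(t)$, so Eq. (A1) also holds at $t$.

Choose a closed interval $I'\subset I$ whose length is the right side of Eq. (A1). By its motion on $[t,\tau]$, the target can make $[L(\tau),H(\tau)]$ any subinterval of $[L(t),H(t)]$ of length $2B(\tau)$. Choose a continuation for which this interval contains $I'$.

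For small $\varepsilon>0$, the two ends of $I'$ contain closed intervals of lengths $D_k+\varepsilon$ and $D_{n-k}+\varepsilon$ that are more than $2R(\tau)$ apart. The induction hypothesis at time $\tau$ gives a $k$-fan ending in the first and an $(n-k)$-fan ending in the second. All these paths agree until $\tau$. Since $R$ is nonincreasing, together they form an $n$-fan. ∎

### B. Proof of Lemma 2

We define auxiliary functions by the property in Eq. (13), and then show that they satisfy Eqs. (10). Let $\hat U_0$ contain all target paths, set $\hat r_0=-\infty$, and define recursively

$$
\begin{aligned}
\hat Y_k(e,t)&=\inf\{e'(t_f):\ e'\in\hat U_{k-1},\ e'=e\text{ on }[0,t]\}\\
\hat r_k(e,t)&=\min\Big\{r_k^0,\ \inf_{0\le\xi\le t}[\hat Y_k(e,\xi)+2R(\xi)]\Big\}\\
\hat U_k&=\{e:\ e(t_f)>\hat r_k(e,t_f)\}
\end{aligned}
$$

for $0\le t\le t_f$ and $1\le k\le N$. The first line also defines $\hat Y_{N+1}$. These functions are causal. Moreover, $\hat Y_k\ge L(0)$ is nondecreasing in $t$, and $\hat r_k$ is finite and nonincreasing.

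For $t\le\xi\le t'$,

$$
\hat Y_k(\xi)+2R(\xi)\ge\hat Y_k(t)+2R(t')\ge\hat r_k(t)-2[R(t)-R(t')]
$$

Hence $\hat r_k$ satisfies Eq. (12) and is continuous.

Split the infimum defining $\hat r_k(e,t_f)$ at any time $t$. For a given $e'$, the best choice of $\xi$ is $t_s(e,e')$. It follows that $e\in\hat U_k$ if and only if

$$
e(t_f)>\hat r_k(e,t),\quad\text{or}\quad e'\prec e\text{ for some }e'\in\hat U_{k-1}\text{ agreeing with }e\text{ on }[0,t] \tag{A2}
$$

Fix $e$ and $t<t_f$. Compute $Y_{ik}$ and $Y_k$ from Eqs. (10a) and (10b), using the functions $\hat r_i$. We claim that $\hat Y_k=Y_k$.

*Proof that $\hat Y_k\ge Y_k$.* Let $e_{k-1}\in\hat U_{k-1}$ agree with $e$ on $[0,t]$. Apply Eq. (A2) repeatedly, stopping when its first alternative holds or the index reaches zero. This gives an index $i<k$ and a fan

$$
e_i\prec\dots\prec e_{k-1},\qquad e_i(t_f)>\hat r_i(e,t)
$$

whose paths all agree with $e$ on $[0,t]$. Their endpoints lie in $[L(t),H(t)]$, so Lemma 1(a) gives $Y_{ik}(t)\le e_{k-1}(t_f)$.

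If $k-i\ge2$, this inequality is strict, and $Y_{ik}(t)<H(t)$. If $k-i=1$, the same conclusion follows from $\hat r_i(e,t)<H(t)$ and $L(t)<H(t)$. Thus $Y_k(t)\le e_{k-1}(t_f)$. Taking the infimum over $e_{k-1}$ proves the inequality.

*Proof that $\hat Y_k\le Y_k$.* Suppose $Y_{ik}(t)<H(t)$. For small $\varepsilon>0$, the interval

$$
\big[\max\{\hat r_i(e,t),L(t)\}+\varepsilon,\ \ Y_{ik}(t)+2\varepsilon\big]
$$

lies in $[L(t),H(t)]$ and has length $D_{k-i}+\varepsilon$. Lemma 1(b) gives a fan $e_i\prec\dots\prec e_{k-1}$ that ends in it and agrees with $e$ on $[0,t]$.

We have $e_i\in\hat U_i$, trivially if $i=0$ and by the first alternative of Eq. (A2) otherwise. Repeated use of the second alternative gives $e_{k-1}\in\hat U_{k-1}$. Hence $\hat Y_k(e,t)\le Y_{ik}(t)+2\varepsilon$. Letting $\varepsilon\to0$ and minimizing over $i$ proves the claim.

The auxiliary functions therefore satisfy Eqs. (10). Induction on $k$ gives $\hat r_k=r_k$ on $[0,t_f)$. Continuity extends this to $t_f$, so $\hat U_k=U_k$, and Eqs. (12) and (13) follow. ∎

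## Appendix B. Proof of Proposition 1

Set $\omega=1/(1-\mu)$ and $B_1=B(t_1)$. Let $\Phi_0(z)=\omega(z+2m)$ when this is less than $2B_1$, and let $\Phi_0(z)=\infty$ otherwise.

First solve Eq. (8) with the untruncated map $\omega(z+2m)$. Expanding the recursion gives the minimum, over full binary trees with $n$ leaves, of

$$
2m\sum_{\text{internal nodes }v}\omega^{1+\operatorname{depth}(v)}
$$

There are $n-1$ internal nodes, and at most $2^h$ of them have depth $h$. Since $\omega\ge1$, filling the levels in order is optimal. The minimum is $2mS_{n-1}(\mu)$.

The value at each node is at least the values at its children. Truncation therefore only replaces results of size at least $2B_1$ by $\infty$. Thus, with $\Phi_0$ in place of $\Phi$, we have $D_{N+1}=\infty$ exactly when $m\ge B_1/S_N(\mu)$. The recursion is monotone in the map, so it remains to compare $\Phi$ with $\Phi_0$.

(a) Suppose $\Phi_0(z)$ is finite. For small $\varepsilon>0$, choose $t\ge t_1$ with $2B(t)=\omega(z+2m)+\varepsilon$. Since $A(t)\le\mu B(t)$,

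$$
z+2R(t)\le\omega(z+2m)+\mu\varepsilon<2B(t)
$$

Hence $\Phi\le\Phi_0$, which proves (a).

(b) The function $B-A$ is nondecreasing on $[0,t_1]$, and $R$ is nonincreasing. A feasible time before $t_1$ can thus be replaced by $t_1$ without increasing the objective in Eq. (7). For a feasible $t\ge t_1$,

$$
z+2m+2\mu B(t)\le z+2R(t)<2B(t)
$$

It follows that $\omega(z+2m)<2B(t)\le2B_1$, and then that $z+2R(t)\ge\omega(z+2m)$. Hence $\Phi\ge\Phi_0$, which proves (b). ∎

## Appendix C. Missiles with Different Bounds

**Proposition 2.** Suppose each missile in Eq. (3) has its own rate bound, and all rate bounds are nonnegative, integer-valued step functions. Deciding whether zero miss can be guaranteed is NP-hard.

*Proof.* We reduce from the NP-complete Partition problem [17]. Given positive integers $\sigma_1,\dots,\sigma_n$ with sum $2S$, this problem asks whether some subset has sum $S$.

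Let $W=2S+1$ and $t_f=3$. All players start at zero and have the following rate bounds.

| | $[0,1)$ | $[1,2)$ | $[2,3]$ |
|---|---|---|---|
| Target | 0 | $W$ | 0 |
| Missile 0 | 0 | 0 | 1 |
| Missile $i\ge1$ | $W$ | 0 | $\sigma_i$ |

Missile $i\ge1$ chooses $x_i(1)\in[-W,W]$ before learning anything about the target. The target then reveals an arbitrary endpoint in $[-W,W]$. Zero miss is guaranteed exactly when $[-1,1]$ and the intervals $[x_i(1)-\sigma_i,\,x_i(1)+\sigma_i]$ cover $[-W,W]$.

These intervals have total length $2+4S=2W$, so a cover must be a tiling. A tiling with $[-1,1]$ in the middle exists exactly when the $\sigma_i$ can be divided into two sets of sum $S$. ∎
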